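\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\DeclareMathOperator{\interior}{int}

\title{A Short Regret Analysis for Bandit Optimization\\
with Perturbed Linear Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit adversarial bandit optimization with losses that are linear up to
perturbations of bounded total size. Cheng, Hatano and Takimoto bounded the
expected regret of SCRiBLe on a shrunk action set in this model. We give a
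short proof of their theorem from the definition of a self-concordant barrier,
using one inequality in one variable and a telescoping sum. The proof covers
all values of the parameters and lowers the leading constant from $4$ to $5/2$.

They also state a high-probability bound. We show that this statement is false,
already for linear losses in dimension one, and we prove a corrected version.
\end{abstract}

\section{Introduction}

In bandit optimization, a learner plays against an adversary for $T$ rounds on
a convex set $\K\subseteq\Real^d$. In round $t$ the learner picks $y_t\in\K$
and is told the number $f_t(y_t)$, but nothing else about the loss function
$f_t$. Its aim is to control the regret
\[
\Reg=\sum_{t=1}^T f_t(y_t)-\inf_{x\in\K}\sum_{t=1}^T f_t(x).
\]

For linear losses, the SCRiBLe algorithm of \citet{ahr08} has expected regret
$O(d\sqrt{\nu T\ln T})$, where $\nu$ is the parameter of a self-concordant
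barrier on $\K$. \citet{cht26a} allow each linear loss to carry an arbitrary
perturbation, subject to a total budget $C$. They confine the iterates of
SCRiBLe to $(1-\delta)\K$ and bound the resulting regret in terms of $C$ and
$\delta$. This paper makes three contributions.
\begin{enumerate}
\item We give a short, self-contained proof of their expected regret bound,
for the same algorithm and learning rate (Theorem~\ref{thm:exp}).
\item From the same computation we obtain a high-probability bound, whose
deviation term depends on $\delta$ (Theorem~\ref{thm:hp}).
\item We show that for $C=0$ and $\delta=T^{-2}$ the algorithm can have regret
$\Omega(T/\ln T)$ with constant probability (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Relation to the original results}

\citet{cht26a} state two upper bounds. Their Theorem~1, on the expected regret,
is proved here in full. Their Theorem~2 asserts that the same bound holds with
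probability $1-\gamma$ after adding
\begin{equation}\label{eq:claimed}
S\Bigl(GD\sqrt{8T\ln(S/\gamma)}+2GD\ln(S/\gamma)\Bigr),
\qquad S=\lceil\ln GD\rceil\,\lceil\ln((GD)^2T)\rceil ,
\end{equation}
where $G$ bounds the loss vectors and $D$ bounds the diameter of $\K$.
Theorem~\ref{thm:lower} refutes this assertion. Our Theorem~\ref{thm:hp} is a
replacement that is weaker for small $\delta$.

\section{Related Work}

Self-concordant barriers were introduced by \citet{nn94} and brought to bandit
problems by \citet{ahr08}. \citet{cht25} analyzed a lifted form of SCRiBLe under
perturbations that are bounded in each round, and \citet{cht26a} passed to a
global budget and removed the lifting. Subsequently, \citet{cht26b} applied the
same proof scheme to the expected regret for perturbed smooth convex losses on
a ball.

Other algorithms achieve better rates. \citet{liu24} obtained
$\widetilde O(d\sqrt T+\sqrt d\,C)$ when each round is charged its largest
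perturbation, and \citet{dg26} obtained $\widetilde O(d\sqrt T+dC)$ when only
the perturbation at the played action is charged. These results do not bound
the regret of the algorithm studied here.

For high-probability bounds with linear losses, \citet{lee20} use increasing
learning rates and \citet{zl22} use a bias term. Without such devices, Exp3 and
related multi-armed bandit algorithms can have linear regret with constant
probability; see \citet[Chapter~11]{ls20} and \citet{pl19}. Our lower bound
borrows the idea of a two-phase loss sequence from these works. The theorem of
\citet{pl19} does not cover the logarithmic barrier, and we use a moment
argument instead.

\subsection{Comparison to earlier analyses}

The proof of \citet{cht26a} passes through seven lemmas (their Lemmas~3--9).
We use none of them as a black box. The differences, which also apply to the
scheme in \citet{cht26b}, are as follows.
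\begin{enumerate}
\item \textbf{One fact about barriers.} Every barrier estimate in the regret
bound comes from a two-sided bound on the slope of the barrier along a segment.
\item \textbf{No closeness lemma.} We never bound the distance between
consecutive iterates. A scalar minimization inside a telescoping sum replaces
both that bound and the follow-the-regularized-leader (FTRL) lemma.
\item \textbf{No smoothing or bias vector.} The perturbation enters through one
scalar per round, which is bounded on every run. The only expectation needed
uses the first two moments of a uniform unit vector.
\item \textbf{All parameters at once.} The earlier local-norm lemma assumes
$\delta\le2/3$. Our argument treats every $\delta\in(0,1)$ and does not need
their assumption $C\le 2T/3$.
\end{enumerate}

Several ingredients are classical. The two sides of the slope bound, and the
way they combine to give the constant $\nu+2\sqrt\nu$, are from
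\citet[Theorems~4.1.7, 4.2.4 and~4.2.5]{nes04}; we reprove them. Offsetting a
linear term against the growth of the regularizer is standard for FTRL; for
barriers see, for example, \citet{it23} and \citet{lat24}. The idea of
controlling the perturbations through the local diameter of the shrunk set, and
the statement of Lemma~\ref{lem:shrunk}(i), are due to \citet{cht25,cht26a}.

\section{Preliminaries}

We first fix notation and then describe the model.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$. For a barrier $\R$, the local norm at $x$ is
$\|v\|_x=(v^\top\nabla^2\R(x)v)^{1/2}$. We write $\E_t$ for expectation
conditional on everything that happens before round $t$, and
$b^+=\max\{b,0\}$.

\subsection{Problem Setting}

The action set $\K=-\K$ is compact and convex, has nonempty interior, and has
diameter at most $D$. In particular, $\|x\|\le D/2$ on $\K$. For
$\delta\in(0,1)$ let $\K_\delta=(1-\delta)\K\subset\interior\K$.

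\begin{definition}[\citealp{cht26a}]\label{def:approx}
The losses $f_t(x)=\theta_t^\top x+\sigma_t(x)$ form a
\emph{$C$-approximately linear sequence} if
$\sum_{t=1}^T|\sigma_t(z_t)|\le C$ for all $z_1,\dots,z_T\in\K$.
\end{definition}

The vectors $\theta_t$ are fixed before play and satisfy $\|\theta_t\|\le G$.
The adversary may choose $\sigma_t$ after seeing $y_t$. On every run,
Definition~\ref{def:approx} must hold, and $|f_t|\le1$ on $\K$.

\section{Main Results}

We recall the algorithm, state the upper bounds, and give the identity on which
their proofs rest.

\subsection{SCRiBLe on a shrunk set}

Algorithm~\ref{alg} is the algorithm of \citet{cht26a}.

\begin{algorithm}[h]
\caption{SCRiBLe on $\K_\delta$}\label{alg}
\begin{algorithmic}[1]
\Require $T$, $\eta>0$, $\delta\in(0,1)$, a $\nu$-self-concordant barrier $\R$
on $\K$
\For{$t=1,\dots,T$}
\State Let $x_t$ minimize $F_t(x)=\R(x)+\eta\sum_{\tau<t}g_\tau^\top x$ over
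$\K_\delta$.
\State Put $\A_t=\nabla^2\R(x_t)^{-1/2}$ and draw a fresh uniform unit vector
$\mu_t\in\Real^d$.
\State Play $y_t=x_t+\A_t\mu_t$ and put $g_t=d\,f_t(y_t)\A_t^{-1}\mu_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

We define $F_{T+1}$ and $x_{T+1}$ by the same rule. Throughout,
\[
\eta=\frac{\sqrt{\nu\ln(1/\delta)}}{2d\sqrt T},
\qquad
\rho=2(\nu+2\sqrt\nu)\,\frac{1-\delta}{\delta}.
\]

\begin{theorem}\label{thm:exp}
For every $\delta\in(0,1)$ and $T\ge1$, Algorithm~\ref{alg} satisfies
\[
\E[\Reg]\le B:=\frac52\,d\sqrt{\nu T\ln\frac1\delta}
+2Cd(\nu+2\sqrt\nu)\frac{1-\delta}{\delta}+\delta GDT+2C .
\]
\end{theorem}

Theorem~1 of \citet{cht26a} is this bound with $4$ in place of $5/2$. For fixed
$\nu,G,D$ and $1\le C<T$, the choice $\delta=\sqrt{C/T}$ gives
$B=\widetilde O(d\sqrt T+d\sqrt{CT})$.

\begin{theorem}\label{thm:hp}
For every $\delta,\gamma\in(0,1)$ and $T\ge1$, with probability at least
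$1-\gamma$,
\[
\Reg\le B+GD\Bigl(1+\frac{d\rho}{2}\Bigr)\sqrt{2T\ln\frac1\gamma}.
\]
\end{theorem}

If $C\ge GD\sqrt{T\ln(1/\gamma)/2}$, the new term involving $\rho$ is at most
$d\rho C$, which is the second term of $B$. For such budgets it therefore costs
only a constant factor.

\subsection{Analysis}

Fix $h\in\K_\delta$ and define the scalars
\[
w_t=d\,\mu_t^\top\A_t^{-1}(x_t-h),
\qquad
X_t=\theta_t^\top(y_t-h)-(\theta_t^\top y_t)\,w_t .
\]
Since $g_t^\top(x_t-h)=(\theta_t^\top y_t+\sigma_t(y_t))\,w_t$, every run
satisfies
\begin{equation}\label{eq:split}
\sum_{t=1}^T\theta_t^\top(y_t-h)
=\underbrace{\sum_{t=1}^T g_t^\top(x_t-h)}_{\textsc{Reg-Term}}
+\underbrace{\sum_{t=1}^T X_t}_{\textsc{Deviation-Term}}
-\underbrace{\sum_{t=1}^T\sigma_t(y_t)\,w_t}_{\textsc{Error-Term}} .
\end{equation}
The names follow \citet{cht26a}. We bound the first sum by telescoping. The
second is a martingale, and the third is at most $C\max_t|w_t|$ in absolute
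value.

\section{Proof}

This section derives the slope bound, applies it to the shrunk set, and then
proves both upper bounds.

\subsection{$\nu$-self-concordant barrier}

\begin{definition}[\citealp{nn94}]
A convex $C^3$ function $\R:\interior\K\to\Real$ is a
\emph{$\nu$-self-concordant barrier} if it tends to infinity at the boundary of
$\K$ and each restriction $\varphi(s)=\R(x+sv)$ to a line satisfies
\[
|\varphi'''|\le2(\varphi'')^{3/2},
\qquad
(\varphi')^2\le\nu\varphi''.
\]
\end{definition}

The first condition says that $(\varphi'')^{-1/2}$ is $1$-Lipschitz on any
interval where it is finite. This explains why Algorithm~\ref{alg} is well
defined. If $\varphi''$ vanished at one point of a chord of $\K$, it would vanish
on the whole chord. If a boundary point $z$ had $\|z-x\|_x<1$, then $\varphi''$
would be bounded on the segment from $x$ to $z$. In either case $\R$ would stay
bounded on approach to the boundary. Hence $\nabla^2\R\succ0$, and $y_t\in\K$
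because $\|y_t-x_t\|_{x_t}=1$.

\begin{lemma}\label{lem:slope}
Let $x\in\interior\K$, $z\in\K$, $r=\|z-x\|_x$ and
$\varphi(s)=\R(x+s(z-x))$. Then
\begin{equation}\label{eq:slope}
\varphi'(0)+\frac{sr^2}{1+sr}\;\le\;\varphi'(s)\;\le\;\frac{\nu}{1-s}
\qquad(0\le s<1).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $z\ne x$. The Lipschitz property gives
$\varphi''(s)\ge(1/r+s)^{-2}$, which integrates to the left inequality. For the
right one, we may assume $\varphi'(s)>0$. On $[s,1)$ the function $1/\varphi'$ is
then positive and has derivative $-\varphi''/(\varphi')^2\le-1/\nu$. Therefore
$1/\varphi'(s)\ge(1-s)/\nu$.
\end{proof}

\subsection{A useful lemma}

\begin{lemma}\label{lem:shrunk}
\emph{(i)} If $x,h\in\K_\delta$, then $\|h-x\|_x\le\rho$.

\noindent\emph{(ii)} For every $u\in\K$ there is $h\in\K_\delta$ with
$\|h-u\|\le\delta D$ and $\R(h)-\R(x_1)\le\nu\ln(1/\delta)$.
\end{lemma}

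\begin{proof}
(i) By symmetry and convexity, $v=\frac{\delta}{2(1-\delta)}(h-x)$ lies in
$\delta\K$, so both points $x\pm v$ lie in $\K$. Let $z$ be one of them for which
$\varphi'(0)=\nabla\R(x)^\top(z-x)\ge0$. We must show that $r=\|v\|_x$ is at most
$\nu+2\sqrt\nu$, so assume $r>\sqrt\nu$. At $s=\sqrt\nu/r$, \eqref{eq:slope} gives
\[
\frac{\sqrt\nu\,r}{1+\sqrt\nu}\le\frac{\nu r}{r-\sqrt\nu},
\qquad\text{that is,}\qquad r\le\nu+2\sqrt\nu .
\]

(ii) Write $x_1=(1-\delta)q$ with $q\in\K$. The points
$z_\pm=(1-\frac\delta2)u\pm\frac\delta2q$ lie in $\K$. Put
\[
h=(1-\delta)z_+=x_1+(1-\delta)(z_--x_1).
\]
The first expression shows that $h\in\K_\delta$ and
$\|h-u\|\le\delta\|z_+\|+\frac\delta2\|q-u\|\le\delta D$. The second, with
\eqref{eq:slope} for $x=x_1$ and $z=z_-$, gives
$\R(h)-\R(x_1)\le\int_0^{1-\delta}\frac{\nu}{1-s}\,ds=\nu\ln(1/\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

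\begin{proof}
Let $a=\eta d$. The first term of $B$ equals $5adT$ and $\Reg\le2T$, so we may
assume $a\le1/2$. Let $u$ minimize $\sum_t\theta_t^\top x$ over $\K$, and take
$h$ from Lemma~\ref{lem:shrunk}(ii). Neither point is random. By
Definition~\ref{def:approx},
\begin{equation}\label{eq:reduce}
\Reg\le\sum_{t=1}^T\theta_t^\top(y_t-u)+2C
\le\sum_{t=1}^T\theta_t^\top(y_t-h)+\delta GDT+2C .
\end{equation}
We now treat the three sums in \eqref{eq:split}, using
$|\mu_t^\top\A_t^{-1}v|\le\|\A_t^{-1}v\|=\|v\|_{x_t}$.

\medskip\noindent\textsc{Reg-Term.}
Let $r=\|x_{t+1}-x_t\|_{x_t}$. The function $F_t-\R$ is linear, and
$\nabla F_t(x_t)^\top(x_{t+1}-x_t)\ge0$ by the optimality of $x_t$. Integrating
the left inequality of \eqref{eq:slope} over $[0,1)$ thus gives
$F_t(x_{t+1})-F_t(x_t)\ge r-\ln(1+r)$. Also
$\eta g_t^\top(x_{t+1}-x_t)\ge-ar$. Adding these,
\[
F_{t+1}(x_{t+1})-F_{t+1}(x_t)\ge(1-a)r-\ln(1+r)\ge a+\ln(1-a)\ge-a^2 ,
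\]
where we minimized over $r$ and then used $a\le1/2$. Hence the nonnegative gap
$\Psi_t=F_t(h)-F_t(x_t)$ satisfies
\[
\Psi_{t+1}\le F_{t+1}(h)-F_{t+1}(x_t)+a^2=\Psi_t-\eta g_t^\top(x_t-h)+a^2 .
\]
Since $\Psi_1\le\nu\ln(1/\delta)=4a^2T$, summing over $t$ shows that the
\textsc{Reg-Term} is at most $5a^2T/\eta=5adT$.

\medskip\noindent\textsc{Error-Term.}
Lemma~\ref{lem:shrunk}(i) gives $|w_t|\le d\rho$, so this sum is at most
$d\rho C$ in absolute value. Together with \eqref{eq:split} and
\eqref{eq:reduce}, this proves that on every run
\begin{equation}\label{eq:pathwise}
\Reg\le B+\sum_{t=1}^T X_t .
\end{equation}

\noindent\textsc{Deviation-Term.}
From $\E_t[\mu_t]=0$ and $\E_t[d\,\mu_t\mu_t^\top]=I$ we get
\[
\E_t[(\theta_t^\top y_t)\,w_t]
=\theta_t^\top\A_t\,\E_t[d\,\mu_t\mu_t^\top]\,\A_t^{-1}(x_t-h)
=\theta_t^\top(x_t-h)=\E_t[\theta_t^\top(y_t-h)] .
\]
Thus $\E_t[X_t]=0$, and the theorem follows by taking expectations in
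\eqref{eq:pathwise}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hp}}

\begin{proof}
As before we may assume $\eta d\le1/2$, so \eqref{eq:pathwise} holds. By the
inequality of \citet{azuma67}, martingale differences with $|X_t|\le c$ satisfy
$\sum_{t\le T}X_t\le c\sqrt{2T\ln(1/\gamma)}$ with probability at least
$1-\gamma$. We may take $c=GD(1+d\rho/2)$, because
$|\theta_t^\top(y_t-h)|\le GD$, $|\theta_t^\top y_t|\le GD/2$ and
$|w_t|\le d\rho$.
\end{proof}

\section{Lower bound}

This section, which is not needed for the upper bounds, shows that the
deviation term of Theorem~\ref{thm:hp} cannot be replaced by
\eqref{eq:claimed}. Take
\begin{equation}\label{eq:instance}
d=1,\quad \K=[-1,1],\quad \R(x)=-\ln(1-x^2),\quad
G=1,\quad D=2,\quad C=0,\quad \delta=T^{-2}.
\end{equation}
This is the value of $\delta$ that \citet{cht26a} prescribe for $C=0$, and $\R$
is the standard logarithmic barrier of the interval. We have
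\[
\R'(x)=\frac{2x}{1-x^2},\qquad \R''(x)=\frac{2(1+x^2)}{(1-x^2)^2}.
\]
In particular $(\R')^2\le\R''$, so we take $\nu=1$ and $\eta^2=(\ln T)/(2T)$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $p>0$ with the following property. For all
sufficiently large $T$, there is a fixed sequence of linear losses in the
setting \eqref{eq:instance} on which Algorithm~\ref{alg} satisfies
\[
\Prob\bigl(\Reg\ge 5T/\ln T\bigr)\ge p .
\]
\end{theorem}

\begin{proof}
Let $n=\lceil5/\eta^2\rceil=\lceil10T/\ln T\rceil$, and let $T$ be large enough
that $4n\le T$. Note that $\eta<1$. Put $f_t(x)=\theta_tx$, where
\[
\theta_t=-1\quad(t\le n),\qquad
\theta_t=1\quad(n<t\le4n),\qquad
\theta_t=0\quad(t>4n).
\]
The best fixed action has total loss $-2n$. We first study the \emph{free run},
which uses the same random signs $\mu_t$ but minimizes $F_t$ over $(-1,1)$.

\medskip\noindent\emph{The recursion.}
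Let $U_t=-\sum_{\tau<t}g_\tau$. In the free run $\R'(x_t)=\eta U_t$, so $x_t$ and
$U_t$ have the same sign. With $\kappa_t=\sqrt{(1+x_t^2)/2}$,
\[
g_t=\theta_t\bigl(1+\mu_tx_t\sqrt{\R''(x_t)}\bigr)
=\theta_t(1+\mu_t\kappa_t\eta U_t).
\]
Therefore $U_1=0$ and
\begin{equation}\label{eq:rec}
U_{t+1}=(1+\xi_t)U_t-\theta_t,\qquad \xi_t=-\eta\theta_t\kappa_t\mu_t .
\end{equation}
For $t\le4n$, the variable $\xi_t$ is symmetric given the past, and
$\eta^2/2\le\xi_t^2\le\eta^2<1$.

\medskip\noindent\emph{Two moments.}
By \eqref{eq:rec}, $\E[U_{n+1}]=n$, so $\|U_{n+1}^+\|_{L^2}\ge n$. For
$n<t\le4n$ we have $U_{t+1}^++1\ge(1+\xi_t)U_t^+\ge0$, and hence
\[
\|U_{t+1}^+\|_{L^2}\ge\sqrt{1+\eta^2/2}\;\|U_t^+\|_{L^2}-1
\ge(1+\eta^2/5)\|U_t^+\|_{L^2}-1 .
\]
Since $\eta^2n\ge5$, induction gives $\|U_{4n+1}^+\|_{L^2}\ge n$. In the other
direction, $\E_t[(1+\xi_t)^4]\le1+7\eta^2$, so
$\|U_{t+1}\|_{L^4}\le e^{7\eta^2/4}\|U_t\|_{L^4}+1$. Since $\eta^2n\le6$,
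\begin{equation}\label{eq:fourth}
\|U_t\|_{L^4}\le4n\,e^{7\eta^2n}\le Mn
\qquad(t\le4n+1),\qquad\text{where }M=4e^{42}.
\end{equation}
As in the Paley--Zygmund inequality, Cauchy--Schwarz now gives
\[
\Prob(U_{4n+1}>0)\ge
\frac{\|U_{4n+1}^+\|_{L^2}^4}{\|U_{4n+1}\|_{L^4}^4}\ge M^{-4}.
\]

\medskip\noindent\emph{The regret of the free run.}
If $U_t\le0$ for some $n<t\le4n$, then \eqref{eq:rec} forces
$U_{t+1},\dots,U_{4n+1}<0$. So on the event $U_{4n+1}>0$ we have $x_t>0$ for all
$n<t\le4n$. On this event $\sum_t\theta_tx_t\ge-n$, and
\[
\Reg=\sum_{t\le4n}\theta_ty_t+2n\ge n+\sum_{t\le4n}\theta_t\A_t\mu_t .
\]
The last sum is a martingale with variance at most $2n$, because $\R''\ge2$.
By Chebyshev's inequality it is below $-n/2$ with probability at most $8/n$.
Thus the free run has regret at least $n/2\ge5T/\ln T$ with probability at least
$M^{-4}-8/n$.

\medskip\noindent\emph{Return to Algorithm~\ref{alg}.}
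If the free iterates $x_1,\dots,x_{4n}$ lie in $\K_\delta$, then by induction
the two runs agree through round $4n$, and so have the same regret. If
$|x_t|>1-\delta$, then $|U_t|\ge|\R'(x_t)|\ge1/(2\delta)=T^2/2$. By
\eqref{eq:fourth} and Markov's inequality, this happens for some $t\le4n$ with
probability at most $4n(2Mn/T^2)^4=O(T^{-3})$. The theorem follows with
$p=M^{-4}/2$.
\end{proof}

With $\gamma=p/2$, Theorem~2 of \citet{cht26a} would give
$\Reg=O(\sqrt T\ln^2T)$ on these instances with probability at least $1-p/2$.
This contradicts Theorem~\ref{thm:lower} for large $T$. The step that fails is
the use of their Lemma~9, a bound on $\sum_t\theta_t^\top(x_t-x^*)$ for the best
action $x^*$, as an inequality valid on every run. FTRL gives such a bound for
the estimates $g_t$. Passing from $g_t$ to $\theta_t$ adds a martingale, which has
mean zero but need not be small.

\section{Conclusion}

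The expected regret bound for SCRiBLe with globally bounded perturbations
follows from the slope inequality \eqref{eq:slope}, the symmetry of the action
set, and a telescoping sum. The same computation gives a high-probability bound
with a deviation term of order $\sqrt T/\delta$, and the lower bound shows that
some dependence on $\delta$ is necessary. We have not determined the best such
dependence.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2008)]{ahr08}
J.~Abernethy, E.~Hazan, and A.~Rakhlin.
Competing in the dark: An efficient algorithm for bandit linear optimization.
In \emph{COLT}, pages 263--274, 2008.

\bibitem[Azuma(1967)]{azuma67}
K.~Azuma.
Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem[Cheng et~al.(2025)]{cht25}
Z.~Cheng, K.~Hatano, and E.~Takimoto.
Adversarial bandit optimization for approximately linear functions.
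In \emph{Discovery Science}, pages 495--509, 2025. arXiv:2505.20734.

\bibitem[Cheng et~al.(2026a)]{cht26a}
Z.~Cheng, K.~Hatano, and E.~Takimoto.
Adversarial bandit optimization with globally bounded perturbations to linear
losses. arXiv:2603.26066, March 2026.

\bibitem[Cheng et~al.(2026b)]{cht26b}
Z.~Cheng, K.~Hatano, and E.~Takimoto.
Adversarial bandit optimization with globally bounded perturbations to convex
losses. arXiv:2606.19891, June 2026.

\bibitem[Di and Gu(2026)]{dg26}
Q.~Di and Q.~Gu.
Nearly minimax optimal regret for adversarial linear bandits with strong
corruptions. arXiv:2610.38243, 2026.

\bibitem[Ito and Takemura(2023)]{it23}
S.~Ito and K.~Takemura.
Best-of-three-worlds linear bandit algorithm with variance-adaptive regret
bounds. In \emph{COLT}, pages 2653--2677, 2023.

\bibitem[Lattimore(2024)]{lat24}
T.~Lattimore.
Bandit convex optimisation. arXiv:2402.06535, 2024.

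\bibitem[Lattimore and Szepesv\'ari(2020)]{ls20}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Lee et~al.(2020)]{lee20}
C.-W. Lee, H.~Luo, C.-Y. Wei, and M.~Zhang.
Bias no more: High-probability data-dependent regret bounds for adversarial
bandits and MDPs. In \emph{NeurIPS}, pages 15522--15533, 2020.

\bibitem[Liu et~al.(2024)]{liu24}
H.~Liu, A.~Tajdini, A.~Wagenmaker, and C.-Y. Wei.
Corruption-robust linear bandits: Minimax optimality and gap-dependent
misspecification. In \emph{NeurIPS}, 2024. arXiv:2410.07533.

\bibitem[Nesterov(2004)]{nes04}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem[Nesterov and Nemirovskii(1994)]{nn94}
Y.~Nesterov and A.~Nemirovskii.
\emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem[Pogodin and Lattimore(2019)]{pl19}
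R.~Pogodin and T.~Lattimore.
On first-order bounds, variance and gap-dependent bounds for adversarial
bandits. In \emph{UAI}, 2019. arXiv:1903.07890.

\bibitem[Zimmert and Lattimore(2022)]{zl22}
J.~Zimmert and T.~Lattimore.
Return of the bias: Almost minimax optimal high probability bounds for
adversarial linear bandits. In \emph{COLT}, pages 3285--3312, 2022.

\end{thebibliography}

\end{document}
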